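\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pn}{P^{[n]}}
\newcommand{\chin}{\chi^{[n]}}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\EE}{\mathbb{E}}

\title{Equal-Neighbor Influence Systems:\\
A Short Proof of the Wisdom of Crowd Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the French-DeGroot model of na\"ive learning, individuals start from independent estimates of a parameter, here Gaussian with a common variance, and repeatedly average them over a network. Bullo, Fagnani and Franci proved that three properties coincide for equal-neighbor averaging on undirected graphs of growing size: no individual is prominent, the average opinion is asymptotically correct after one step, and the largest individual influence vanishes uniformly in time.

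We give a short, self-contained proof of this theorem. It uses the invariance of the degree vector and one application of the Cauchy-Schwarz inequality, and it lowers the constant in the underlying estimate from $2$ to the optimal value $1$. We also condense the proof of the companion theorem on prominent families. Finally, a separate argument based on Dudley's entropy bound shows that, in the same Gaussian equal-neighbor setting, the three properties are equivalent to uniform wisdom, with no assumption on mixing times.
\end{abstract}

\section{Introduction}

\textit{Problem description and motivation.}
The average of many independent, unbiased and equally noisy estimates is close to the truth. Discussion can destroy this accuracy, because it may give a few initial estimates a large weight in the group average. The weights after one round can be read directly from the network, whereas later weights depend on high powers of the influence matrix. One would therefore like to know when the first round controls all later ones. It does so when the network is undirected and every individual treats all neighbors equally. The purpose of this paper is to explain this fact as simply as possible.

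\medskip\noindent\textit{Literature review.}
The averaging model is due to French~\cite{French} and DeGroot~\cite{DeGroot}. Golub and Jackson~\cite{GJ} characterized when its consensus value is asymptotically correct in large populations. Later work on groups of fixed size studies how the allocation of social power~\cite{TWB} and the adaptation of self-confidence~\cite{CFP} affect accuracy.

The closest work is that of Bullo, Fagnani and Franci~\cite{BFF}, who introduced the finite-time and uniform notions of wisdom used here. Their characterization of equal-neighbor systems~\cite[Theorem~5.3]{BFF} rests on the estimate
\begin{equation}\label{eq:old}
  \big\|\tfrac1n P^k\big\|_1\le 2\,\big\|\tfrac1n P\big\|_1^{1/2},
  \qquad k\ge1,
\end{equation}
where $\|\cdot\|_1$ is the maximum column sum. To prove it, they split the neighbors of a node according to a degree threshold. They then expand a matrix power as a sum over paths and reverse the paths, which shows that column sums are bounded by degrees. Finally they optimize the threshold. We are not aware of another proof.

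\medskip\noindent\textit{Contributions.}
First, and mainly, we prove the full characterization with no splitting, no path expansion and no parameter to optimize. We retain from~\cite{BFF} the fact that column sums are bounded by degrees, but obtain it in one line by the standard comparison with an invariant measure. In random-walk terms, it says that a walk started uniformly traverses a given edge, in a given direction and at a given time, with probability at most $1/n$. The new step is to insert this bound into the Cauchy-Schwarz inequality. The result is~\eqref{eq:old} with constant $1$, which is optimal.

Second, we include a short proof of the sufficient condition for finite-time wisdom of general stochastic matrices~\cite[Theorem~4.2]{BFF}. Here the idea is that of~\cite{BFF}, and we only streamline its use.

Third, we show that, with Gaussian noise, every one-time wise equal-neighbor sequence is uniformly wise. For this class of matrices, the mixing-time factor in~\cite[Theorem~2.5]{BFF} can thus be dropped. This complement is the only place where we rely on a cited theorem, and the other proofs do not depend on it.

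\medskip\noindent\textit{Paper organization.}
Section~\ref{sec:defs} sets up the model. Section~\ref{sec:families} treats prominent families. The main proof is in Section~\ref{sec:equal}, which does not use Section~\ref{sec:families}. Section~\ref{sec:conclusions} concludes.

\subsection{Review of notation and preliminary concepts}

Inequalities between vectors are entrywise. We write $\one_n$ for the all-ones vector, $\one_B$ for the indicator vector of a set $B$, and $\ave(x)=\frac1n\one_n^\top x$. The set of probability vectors in $\R^n$ is $\Delta_n$. Every $y\in\Delta_n$ satisfies
\begin{equation}\label{eq:simplex}
  \|y\|_\infty^2\le\|y\|_2^2\le\|y\|_\infty\sum\nolimits_i y_i=\|y\|_\infty .
\end{equation}

\noindent\textit{Stochastic matrices.}
For a row-stochastic $P\in\R^{n\times n}$ and $k\ge0$, let $\chi(k)\in\Delta_n$ be the vector of column averages of $P^k$:
\[
  \chi(k)^\top=\tfrac1n\one_n^\top P^k,
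  \qquad\text{so that}\qquad
  \|\chi(k)\|_\infty=\big\|\tfrac1nP^k\big\|_1 .
\]

\noindent\textit{Equal-neighbor models.}
Let $W\in\{0,1\}^{n\times n}$ be symmetric with no zero row, and let $d=W\one_n$ be its degree vector. The stochastic matrix with entries $P_{ij}=W_{ij}/d_i$ is called \emph{equal-neighbor}. Self-loops are allowed, and the graph need not be connected or aperiodic.

\section{Wisdom notions: definitions and a basic criterion}\label{sec:defs}

Let $\{\Pn\}$ be a sequence of stochastic matrices, with $\Pn$ of size $n\times n$. A superscript $[n]$ marks the objects associated with $\Pn$, and limits are taken as $n\to\infty$ unless stated otherwise. Opinions evolve by
\[
  x^{[n]}(k+1)=\Pn x^{[n]}(k).
\]
Throughout, the entries of $x^{[n]}(0)$ are independent Gaussian variables with mean $\mu$ and variance $\sigma^2>0$, where $\mu$ and $\sigma$ do not depend on $n$. Note that
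\begin{equation}\label{eq:average}
  \ave(x^{[n]}(k))=\chin(k)^\top x^{[n]}(0).
\end{equation}

\begin{definition}[Wisdom notions~\cite{BFF}]
With convergence of random variables understood in probability, the sequence $\{\Pn\}$ is
\begin{enumerate}
\item \emph{one-time wise} if $\ave(x^{[n]}(1))\to\mu$;
\item \emph{finite-time wise} if $\ave(x^{[n]}(k))\to\mu$ for each fixed $k\ge1$;
\item \emph{uniformly wise} if $\sup_{k\ge1}|\ave(x^{[n]}(k))-\mu|\to0$;
\item \emph{pre-uniformly wise} if $\sup_{k\ge1}\|\chin(k)\|_\infty\to0$.
\end{enumerate}
\end{definition}

The following criterion is known; see~\cite{GJ} and~\cite[Theorem~2.2]{BFF}.

\begin{lemma}[Wisdom at a fixed time]\label{lem:fixed}
For fixed $k$, we have $\ave(x^{[n]}(k))\to\mu$ in probability if and only if $\|\chin(k)\|_\infty\to0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:average}, the error is a centered Gaussian with variance $\sigma^2\|\chin(k)\|_2^2$. It tends to zero in probability exactly when this variance tends to zero. Now apply~\eqref{eq:simplex}.
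\end{proof}

\begin{definition}[Prominent families and individuals~\cite{BFF}]\label{def:prominent}
A sequence of sets $B^{[n]}\subseteq\{1,\dots,n\}$ is a \emph{$\Pn$-prominent family} if $|B^{[n]}|=o(n)$ and its one-time influence $\ave(\Pn\one_{B^{[n]}})$ does not tend to zero. A sequence of nodes $j^{[n]}$ is a \emph{$\Pn$-prominent individual} if its one-time influence $\chin_{j^{[n]}}(1)$ does not tend to zero.
\end{definition}

\begin{remark}[The meaning of order one]
In~\cite{BFF}, prominence is phrased as influence ``of order $1$,'' and its absence is used to mean that the influence tends to zero; see~\cite[Remark~4.3]{BFF}. Definition~\ref{def:prominent} makes this convention explicit. If prominence required a positive lower bound for \emph{all} large $n$, then a sequence alternating between stars and complete graphs would have no prominent family or individual, yet would not be one-time wise.
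\end{remark}

\section{A sufficient condition for finite-time wisdom in general sequences}
\label{sec:families}

\begin{theorem}[Without prominent families a sequence is finite-time wise {\cite[Theorem~4.2]{BFF}}]\label{thm:families}
Let $\{\Pn\}$ be a sequence of stochastic matrices with no $\Pn$-prominent family. Then
\begin{enumerate}
\item\label{fam:1} there is no $(\Pn)^k$-prominent family for any fixed $k\ge1$, and
\item\label{fam:2} the sequence is finite-time wise.
\end{enumerate}
\end{theorem}

We use the level-set idea of~\cite[Lemma~4.4]{BFF}. Applying it directly to vectors avoids the maximal influence function introduced there.

\begin{proof}
We omit the superscript $[n]$. Suppose that $v\in[0,1]^n$ and $\ave(v)\to0$. Put $\varepsilon=\ave(v)^{1/2}$ and $A=\{i : v_i>\varepsilon\}$. Then $|A|\le\varepsilon n=o(n)$ and $v\le\one_A+\varepsilon\one_n$. Since $A$ is not prominent,
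\[
  \ave(Pv)\le\ave(P\one_A)+\varepsilon\to0 .
\]
Also $Pv\in[0,1]^n$, so the argument can be repeated. Starting from $v=\one_B$ with $|B|=o(n)$, we obtain $\ave(P^k\one_B)\to0$, which is~\ref{fam:1}. Taking $B=\{j\}$ with $j$ maximizing $\chi_j(k)$ gives $\|\chi(k)\|_\infty\to0$, and Lemma~\ref{lem:fixed} yields~\ref{fam:2}.
\end{proof}

\section{A necessary and sufficient condition in equal-neighbor sequences}
\label{sec:equal}

We now come to the main theorem.

\begin{theorem}[Characterization of equal-neighbor sequences {\cite[Theorem~5.3]{BFF}}]\label{thm:main}
For a sequence $\{\Pn\}$ of equal-neighbor matrices, the following are equivalent:
\begin{enumerate}
\item\label{main:1} no individual is $\Pn$-prominent;
\item\label{main:2} $\{\Pn\}$ is one-time wise;
\item\label{main:3} $\{\Pn\}$ is pre-uniformly wise.
\end{enumerate}
\end{theorem}

The theorem follows from a single inequality.

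\begin{lemma}[Square-root bound]\label{lem:sqrt}
If $P$ is equal-neighbor, then $\chi_j(k+1)^2\le\chi_j(1)$ for every node $j$ and every $k\ge0$.
\end{lemma}

\begin{proof}
Since $W$ is symmetric, $d^\top P=\one_n^\top W=d^\top$. Since $\one_n\le d$ and $P\ge0$,
\begin{equation}\label{eq:domination}
  n\chi(k)^\top=\one_n^\top P^k\le d^\top P^k=d^\top .
\end{equation}
As $P_{ij}\le1/d_i$, this gives $\chi_i(k)P_{ij}\le1/n$. The Cauchy-Schwarz inequality with the probability weights $\chi_i(k)$ now yields
\[
  \chi_j(k+1)^2
  =\Big(\sum_i\chi_i(k)P_{ij}\Big)^2
  \le\sum_i\chi_i(k)P_{ij}^2
  \le\frac1n\sum_iP_{ij}
  =\chi_j(1). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each statement is equivalent to $\|\chin(1)\|_\infty\to0$. For~\ref{main:1}, consider for each $n$ a node of largest one-time influence. For~\ref{main:2}, use Lemma~\ref{lem:fixed}. For~\ref{main:3}, Lemma~\ref{lem:sqrt} gives
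\[
  \|\chin(1)\|_\infty\le\sup_{k\ge1}\|\chin(k)\|_\infty\le\|\chin(1)\|_\infty^{1/2}.
  \qedhere
\]
\end{proof}

The main proof is now complete, and the rest of this section contains complements. In matrix terms, Lemma~\ref{lem:sqrt} improves~\eqref{eq:old} to
\begin{equation}\label{eq:new}
  \big\|\tfrac1n P^k\big\|_1\le\big\|\tfrac1n P\big\|_1^{1/2},\qquad k\ge1 .
\end{equation}

\begin{example}[The constant and the exponent are optimal]
We change the proportions of the double star in~\cite[Remark~5.5]{BFF}. Join a root to $L^2$ intermediate nodes and attach $L$ leaves to each of them, so that $n=L^3+L^2+1$. The column sums of $P$ are $L^2/(L+1)$ at the root, $L+L^{-2}$ at an intermediate node, and $1/(L+1)$ at a leaf. Each leaf contributes $1/(L+1)$ to the root column of $P^2$. Hence, as $L\to\infty$,
\[
  \big\|\tfrac1nP\big\|_1=\frac{L+L^{-2}}{n}\sim\frac1{L^2},
  \qquad
  \big\|\tfrac1nP^2\big\|_1\ge\frac{L^3}{n(L+1)}\sim\frac1L .
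\]
Thus~\eqref{eq:new} fails with any constant below $1$. It also fails with any exponent above $1/2$, whatever the constant.
\end{example}

\begin{remark}[Weight-balanced digraphs]
Let $W$ be any nonnegative matrix with $W\one_n=W^\top\one_n=d$, largest entry $w_{\max}$ and smallest degree $d_{\min}>0$, and let $P_{ij}=W_{ij}/d_i$. Using $\one_n\le d/d_{\min}$ in~\eqref{eq:domination} gives $\chi_i(k)P_{ij}\le w_{\max}/(nd_{\min})$, and hence
\[
  \chi_j(k+1)^2\le\frac{w_{\max}}{d_{\min}}\,\chi_j(1).
\]
So Theorem~\ref{thm:main} also holds for weight-balanced sequences in which $w_{\max}/d_{\min}$ stays bounded.
\end{remark}

\subsection{Uniform wisdom in the equal-neighbor model}

Pre-uniform wisdom controls the error at each time separately, whereas uniform wisdom concerns the largest error along the whole trajectory. In the present setting the two notions agree.

\begin{theorem}[One-time wisdom implies uniform wisdom in equal-neighbor sequences]\label{thm:uniform}
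There is an absolute constant $C$ with the following property. Let $P\in\R^{n\times n}$ be equal-neighbor, let $\rho=\|\frac1nP\|_1^{1/4}$, and let the initial opinions be independent Gaussians with mean $\mu$ and variance $\sigma^2>0$. Then
\begin{equation}\label{eq:maximal}
  \EE\sup_{k\ge1}|\ave(x(k))-\mu|\le C\sigma\rho\sqrt{\log(3e/\rho)} .
\end{equation}
Consequently, the statements in Theorem~\ref{thm:main} are also equivalent to uniform wisdom.
\end{theorem}

We use Dudley's inequality~\cite{Dudley} in the following form; see~\cite[Section~8.1]{Vershynin}. Let $T\subset\R^n$ be nonempty, bounded and countable. Let $N(T,r)$ be the least number of closed Euclidean balls of radius $r$, centered in $T$, that cover $T$. If $g$ is a standard Gaussian vector, then
\begin{equation}\label{eq:dudley}
  \EE\sup_{y\in T}y^\top g\le C_0\int_0^\infty\sqrt{\log N(T,r)}\,dr,
\end{equation}
where $C_0$ is an absolute constant. We bound the covering numbers by limiting how far the vectors $\chi(k)$ can move. This use of a spectral estimate is in the spirit of the jump-counting and entropy arguments of ergodic theory; see~\cite{Krause} for an exposition.

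\begin{lemma}[Increment bound]\label{lem:increments}
If $P$ is equal-neighbor, there are numbers $t_k\in[0,1]$ such that $\|\chi(k)-\chi(\ell)\|_2^2\le t_k-t_\ell$ whenever $1\le k\le\ell$ and $\ell-k$ is even.
\end{lemma}

\begin{proof}
Let $D=\diag(d)$. The symmetric matrix $S=D^{-1/2}WD^{-1/2}$ is similar to $P$, so its eigenvalues lie in $[-1,1]$. Put $z(k)=\sqrt n\,D^{-1/2}\chi(k)$ and $t_k=\|z(k)\|_2^2$. From $\chi(k+1)=WD^{-1}\chi(k)$ we get $z(k)=S^kz(0)$. Therefore $t_k\le t_0=\frac1n\sum_id_i^{-1}\le1$.

For $\lambda\in[-1,1]$ and $k,\ell$ as in the statement, we have $\lambda^{k+\ell}\ge\lambda^{2\ell}$, and so $(\lambda^k-\lambda^\ell)^2\le\lambda^{2k}-\lambda^{2\ell}$. Using first $d_i\le n$ and then an orthonormal eigenbasis of $S$, we obtain
\[
  \|\chi(k)-\chi(\ell)\|_2^2\le\|z(k)-z(\ell)\|_2^2\le t_k-t_\ell .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
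Let $T=\{0\}\cup\{\pm\chi(k):k\ge1\}$. By~\eqref{eq:average}, the left side of~\eqref{eq:maximal} equals $\sigma\EE\sup_{y\in T}y^\top g$. By~\eqref{eq:simplex} and~\eqref{eq:new}, every point of $T$ has Euclidean norm at most $\rho\le1$. Hence $N(T,r)=1$ for $r\ge\rho$.

For $0<r<\rho$, partition $[0,1]$ into $\lceil r^{-2}\rceil$ intervals of length at most $r^2$. Group the vectors $\pm\chi(k)$ by their sign, the parity of $k$, and the interval containing $t_k$. Each group has diameter at most $r$ by Lemma~\ref{lem:increments}, so $N(T,r)\le1+4\lceil r^{-2}\rceil\le9/r^2$. By Cauchy-Schwarz, the integral in~\eqref{eq:dudley} is then at most
\[
  \int_0^\rho\sqrt{2\log(3/r)}\,dr
  \le\Big(2\rho\int_0^\rho\log(3/r)\,dr\Big)^{1/2}
  =\rho\sqrt{2\log(3e/\rho)} .
\]
This proves~\eqref{eq:maximal}. A one-time wise sequence has $\rho^{[n]}\to0$ by Lemma~\ref{lem:fixed}, so it is uniformly wise by~\eqref{eq:maximal} and Markov's inequality. The converse holds by definition.
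\end{proof}

\section{Conclusions}\label{sec:conclusions}

The characterization of equal-neighbor systems in~\cite{BFF} follows from two elementary facts: no edge carries more than $1/n$ of the total influence in one direction in one step, and the square of a mean is at most the mean of the squares. The resulting bound is sharp. Combined with Dudley's inequality, it also gives uniform wisdom for Gaussian noise. We have not determined whether this last conclusion holds for independent, identically distributed noise with only a finite variance.

\end{document}
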